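\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{Linear-Size Add/Min/Max Circuits for the Exact Median and for Projections onto Hypersimplices and Parity Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hardware for ADMM-based linear programming decoding computes the projection onto the parity polytope with a sorting network. Sorting networks also give the best published bound, $\mathcal O(d\log d)$, for computing the exact median of $d$ numbers with piecewise linear gates.

In this paper, we show that sorting is not needed for either task. We consider circuits without branches, whose gates add, subtract, multiply by a constant, or take the minimum or maximum of two real numbers. We prove that every order statistic is computed exactly, on all of $\mathbb R^d$, by such a circuit with $\mathcal O(d)$ gates and depth $\mathcal O(\log^4 d)$. In particular, a ReLU network with skip connections and $\mathcal O(d)$ neurons computes the exact median. The same bounds hold for the projections onto every hypersimplex and onto the even and odd parity polytopes. The size is optimal up to a constant factor, whereas sorting needs $\Omega(d\log d)$ gates. The results assume exact real arithmetic, and their constants are far too large for practical use.
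\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} programming (LP) decoding~\cite{Feldman} becomes a message-passing algorithm when it is solved with the alternating direction method of multipliers (ADMM)~\cite{Barman}. A check node of degree $d$ then computes a Euclidean projection onto the parity polytope. While a min-sum check node is a fixed circuit with $\mathcal O(d)$ gates, the projection circuit of Wasson and Draper~\cite{Wasson} is dominated by a sorting network. They asked for a hardware-compatible projection without any sorting. Gensheimer et al.~\cite{Gensheimer} avoid sorting by fixing components and recursing on the others. Their recursion depends on the data and has quadratic worst-case cost.

Behind this lies a more basic question. Sequential algorithms solve such projection problems in linear time by median search and pruning~\cite{Blum,Brucker}. Can a fixed circuit of additions, minima and maxima do the same? Such a circuit computes only continuous functions, so it cannot turn a comparison into a bit that controls a switch. Comparator networks that separate the larger half of their input from the smaller half need $\Omega(d\log d)$ comparators~\cite{Alekseev}. When linear operations are allowed as well, the model is that of ReLU networks. Here Dutta et al.~\cite{Dutta} noted that no linear-size construction for the median was known, and they found one that approximates it on random inputs.

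In this paper, we solve the exact problem. Every order statistic is computed on all real inputs by $\mathcal O(d)$ additions, subtractions, minima, maxima and multiplications by powers of two (Theorem~\ref{thm:select}). With rational constants, the same holds for the projection onto every hypersimplex (Theorem~\ref{thm:hyper}) and onto the parity polytopes (Theorem~\ref{thm:parity}). The proof has two new ingredients. The first is a continuous method of linear size that moves sparse data of arbitrary magnitudes into a shorter array. The second is a recursion that fixes whole blocks of components instead of single ones. The results are asymptotic existence statements, and we do not claim a saving at practical check degrees.

The paper is organized as follows. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the circuits and polytopes. Section~\ref{sec:count} shows how to compute with counting functions. Section~\ref{sec:idea} explains the construction informally. The two ingredients are developed in Sections~\ref{sec:move} and~\ref{sec:fix}, and Section~\ref{sec:alg} combines them. Section~\ref{sec:compare} compares the result with sorting, and Section~\ref{sec:concl} concludes.

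\section{Related Work}\label{sec:related}

The projections of Barman et al.~\cite{Barman} and of Zhang and Siegel~\cite{Siegel} sort. Zhang et al.~\cite{Heusdens} reduce the problem to a simplex projection. Building on this, Wasson and Draper~\cite{Wasson} obtain a circuit of size $\mathcal O(d\log^2 d)$ from Batcher's network~\cite{Batcher}. The network of Ajtai et al.~\cite{AKS} lowers this to $\mathcal O(d\log d)$. The fixing method of~\cite{Gensheimer}, which is related to Michelot's simplex projection~\cite{Michelot}, is the starting point of our recursion.

For the exact median, the best published bound that we know is also the $\mathcal O(d\log d)$ of~\cite{AKS}. The closest work is that of Dutta et al.~\cite{Dutta}. They shrink a window around the median and hash the surviving entries. Their network has constant depth and linear width, and its mean square error on the uniform distribution is exponentially small. Our circuit also shrinks a window. It is deeper and has skip connections, but it makes no error on any input.

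Moving marked entries into a shorter array is called compaction. Pippenger~\cite{Pippenger} does this with expander graphs. Peserico~\cite{Peserico} and Asharov et al.~\cite{ALS} save control effort by moving whole blocks. The compaction circuits in~\cite{ALS,LinShi} have linear size up to a power of $\log^* d$. They use selector gates controlled by bits, which our model does not have.

We borrow several further ideas. The quantile summary in Lemma~\ref{lem:quant} follows Munro and Paterson~\cite{Munro}. The towers of expanders were introduced by Bilu and Linial~\cite{Bilu}, and we use those of Marcus et al.~\cite{MSS}. Reserving resources for endangered vertices in advance goes back to Feldman et al.~\cite{FFP}. Resolving conflicts by rounds of hashing is in the spirit of Koml\'os and Greenberg~\cite{Komlos}.

\section{Circuits and Polytopes}\label{sec:prelim}

A \emph{circuit} is a fixed acyclic network on real inputs and rational constants. Each gate computes $a+b$, $a-b$, $\min(a,b)$, $\max(a,b)$, or $ca$ for a rational constant $c$. A value may be used any number of times. The depth is the length of a longest path. We write $a_+=\max(a,0)$ and $\clip(x,a,b)=\min(\max(x,a),b)$. The bracket $[\cdot]$ around a condition denotes its indicator, and logarithms have base two.

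Since $\max(a,b)=b+(a-b)_+$, a circuit with $s$ gates is a ReLU network with skip connections and $\mathcal O(s)$ neurons. A list of $s$ numbers can be sorted with $\mathcal O(s\log^2 s)$ gates and depth $\mathcal O(\log^2 s)$~\cite{Batcher}. We sort only lists that are much shorter than $d$ when $d$ is large.

The Euclidean projection onto a convex set $P$ is denoted by $\Pi_P$. For $k\in\{1,\dots,d\}$, the \emph{hypersimplex} is
\[
\mathcal H_{d,k}=\Big\{z\in[0,1]^d:\sum\nolimits_i z_i=k\Big\}.
\]
The case $k=1$ is the probability simplex. The \emph{parity polytopes} $\mathcal P_{d,\text{even}}$ and $\mathcal P_{d,\text{odd}}$ are the convex hulls of the binary vectors of even and odd weight.

For $x\in\mathbb R^d$, the cut search of~\cite{csa} starts with $V=\{i:x_i>\frac12\}$. If $|V|$ is even, it changes the membership of one index that minimizes $|x_i-\frac12|$. Let $R_V$ be the reflection that replaces $x_i$ by $1-x_i$ for $i\in V$.

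\begin{lemma}[\cite{Siegel}; {\cite[Theorems 1 and 2]{Wasson}}]\label{lem:cut}
Let $u=R_V(x)$. If $\sum_i\clip(u_i,0,1)\ge1$, then $\Pi_{\mathcal P_{d,\text{even}}}(x)=\Pi_{[0,1]^d}(x)$. Otherwise, $\Pi_{\mathcal P_{d,\text{even}}}(x)=R_V(\Pi_{\mathcal H_{d,1}}(u))$.
\end{lemma}

\section{Counting Functions}\label{sec:count}

Let $x\in\mathbb R^n$, where $n$ is a power of two, and let
\[
N(t)=|\{i:x_i>t\}|.
\]
If $x_{(k)}$ is the $k$-th largest component, then $N(t)\ge k$ holds exactly for $t<x_{(k)}$.

A \emph{window} is an interval $[a,b]$ whose endpoints are computed by the circuit. A \emph{step} is a function $\pm2^i[t<c]$ on the window, where $i\ge0$ is an integer. Its position $c\in[a,b]$ is computed, while its \emph{weight} $\pm2^i$ is fixed in advance. The total weight of a list is the sum of the absolute weights. Identities and inequalities between functions of $t$ may fail at finitely many points.

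\begin{lemma}\label{lem:exact}
Let $f$ be a sum of $Z$ steps of total weight at most $W\ge2$, and let $k$ be an integer with $|k|\le W$. The measure of $\{t\in[a,b]:f(t)\ge k\}$ can be computed with $\mathcal O((Z+\log W)\log^3W)$ gates and depth $\mathcal O(\log^3W)$.
\end{lemma}
\begin{IEEEproof}
Let $M$ be the power of two with $2W<M\le4W$. Then
\[
[f\ge k]=\lfloor (f+M-k)/M\rfloor .
\]
We write $M-k$ in binary as steps at position $b$ and obtain $Z_1=Z+\mathcal O(\log W)$ steps in total. It remains to apply $g\mapsto\lfloor g/2\rfloor$ exactly $\log M$ times.

Write $g=g^+-g^-+2g'$, where $g^+$ and $-g^-$ collect the steps of weight $1$ and $-1$. Then
\[
\lfloor g/2\rfloor=\lfloor (g^++g^-)/2\rfloor-g^-+g'.
\]
To get the first term, we sort the positions in $g^++g^-$ decreasingly and keep every second one. The negative steps always descend from the original list. So if one round creates at most $Z_1$ new steps, the next round sorts at most $2Z_1$ steps and again creates at most $Z_1$.

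At the end, $[f\ge k]$ is a sum of steps. Its integral is the weighted sum of the numbers $c-a$.
\end{IEEEproof}

If an error is allowed, the logarithms of $W$ can be avoided.

\begin{lemma}\label{lem:quant}
Suppose that $N$ is given on $[a,b]$ as a sum of $Z$ steps with absolute weights at most $Q$ and total weight at most $32n$. Let $G\ge2$ be a power of two with $E=n/G\ge4$. Then $\mathcal O(Z\log^2(QG)+G^3)$ gates of depth $\mathcal O(\log^3n)$ compute points $b=t_{-1}\ge t_0\ge\dots\ge t_{G+2}=a$ with
\begin{equation}\label{eq:quant}
\begin{aligned}
N(t)&\ge(j-1)E&&\text{for }a<t<t_j,\\
N(t)&<(j+1)E&&\text{for }t_j<t<b.
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i=0,\dots,\log(E/4)-1$ and for each sign, we split the steps of absolute weight $2^i$ into groups of size $2^{i+7}G$ and at most one smaller group. We sort each group decreasingly, keep every second step and double its weight. This does not increase the total weight, and each group changes the function by at most $2^i$.

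In round $i$, the full groups cause an error of at most $32n/(2^{i+7}G)=2^{-i-2}E$, and the two smaller groups cause at most $2^{i+1}$. Hence the final function $\widetilde N$ satisfies $|\widetilde N-N|\le E$.

A step of initial absolute weight $2^{i_0}\le Q$ contributes at most $2^{i_0-i}$ to the number of steps in round $i\ge i_0$. That round costs $\mathcal O((i+\log G)^2)$ gates per step. The sum over all rounds is $\mathcal O(Z\log^2(QG))$.

All weights of $\widetilde N$ are multiples of $E/4$, so $4\widetilde N/E$ has total weight at most $128G$. With Lemma~\ref{lem:exact}, we compute $t_j$ as $a$ plus the measure of $\{\widetilde N\ge jE\}$. This takes $\mathcal O(G^3)$ gates for all $j$. The set lies between $\{N\ge(j+1)E\}$ and $\{N\ge(j-1)E\}$. Both are initial segments of the window, which gives~\eqref{eq:quant}.
\end{IEEEproof}

\section{Basic Idea}\label{sec:idea}

This section is informal and is not used in the proofs. By Lemma~\ref{lem:quant}, a linear number of gates finds a window that contains the median and only a small fraction of the components. As in~\cite{Gensheimer}, we would like to fix the other components and recurse.

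\paragraph{First Attempt}
We clip all components to the window and repeat. The circuit does not know in advance which components are fixed. Thus every repetition handles all $n$ of them again.

\paragraph{Second Attempt}
We move the remaining components to a shorter array. In place of a switch, we use $\min(y,\gamma)$, which transmits the part of $y\ge0$ below a control value $\gamma$. By continuity, a component must sometimes be sent to two places at once. The surplus is cancelled by a negative copy:
\[
[\gamma_1>t]+[\gamma_2>t]-[\min(\gamma_1,\gamma_2)>t]=[\max(\gamma_1,\gamma_2)>t].
\]
This preserves $N$. However, the cancelling steps can lie in all later windows, even after their component has left. Then the list stops shrinking.

\paragraph{Third Attempt}
We group the components into blocks and record to which block each step belongs. If a block has no component inside the window, its counting function is a constant integer there. We find this integer by summation, in which the cancelling steps disappear, and store it in binary. All steps of the block can then be dropped. The blocks grow from stage to stage, so the routing must respect blocks of every size.

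\section{Moving Sparse Data}\label{sec:move}

We use binary words as addresses. A \emph{tree map} is a bijection $\pi$ on the binary words that preserves lengths and maps prefixes of $u$ to prefixes of $\pi(u)$. Inverses and compositions of tree maps are tree maps. We fix the constants
\[
p=128,\qquad \Delta=2^p,\qquad K=8\Delta^{3/4}.
\]
Given tree maps $\pi_\alpha$ for $\alpha\in\{0,1\}^p$, let $X_m$ be the $\Delta$-regular bipartite multigraph on $V_m=\{\mathrm L,\mathrm R\}\times\{0,1\}^m$ in which the edge $u\alpha$ joins $(\mathrm L,u)$ and $(\mathrm R,\pi_\alpha(u))$. Its adjacency matrix is denoted by $A$.

\begin{lemma}[\cite{MSS}]\label{lem:tower}
The maps $\pi_\alpha$ can be chosen such that $\|Af\|_2\le2\sqrt\Delta\,\|f\|_2$ for all $m$ and all $f\in\mathbb R^{V_m}$ with sum zero on each side.
\end{lemma}
\begin{IEEEproof}
For $m\le p$, let $\pi_\alpha$ add the first $m$ bits of $\alpha$ modulo two. Then $X_m$ is complete bipartite with equal multiplicities, and $Af=0$. Marcus et al.~\cite[Section 5]{MSS} prove that every $\Delta$-regular bipartite graph has a 2-lift whose new eigenvalues have absolute value at most $2\sqrt{\Delta-1}$. A 2-lift replaces each vertex $u$ by $u0,u1$ and each edge by a perfect matching between the two pairs. So it extends every $\pi_\alpha$ by one bit, and the claim follows by induction.
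\end{IEEEproof}

The next theorem provides the control values for the routing. It makes no assumption on the ratios between the nonzero inputs.

\begin{theorem}\label{thm:barrier}
There is a circuit with $\mathcal O(2^m)$ gates and depth $\mathcal O((m+1)^3)$ with the following property. If $y\in\mathbb R_{\ge0}^{V_m}$ has at most $|V_m|/\Delta$ nonzero entries, the circuit computes $w\ge y$ such that every vertex $v$ has at most $8K$ edges to vertices $u$ with $w_u>w_v/2$.
\end{theorem}
\begin{IEEEproof}
Let $S=\lfloor2m/p\rfloor$. For $s=0,\dots,S$, level $s$ has the vertex set $V^s=V_{m-sp/2}$. Every vertex of level $s+1$ has $\sqrt\Delta$ children on level $s$, obtained by extending its word. For a parameter $t>0$, we define $F_0(v)=[y_v>t]$ and
\begin{equation}\label{eq:F}
F_{s+1}(v')=\max_{v\text{ child of }v'}\Big\lfloor\frac{2(AF_s)(v)}{K}\Big\rfloor .
\end{equation}

\paragraph{Sparsity}
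We claim that $\|F_s\|_2^2\le|V^s|/\Delta$. This holds for $s=0$. Assume it for $s$, and let $\bar F$ be obtained by averaging $F_s$ on each side. Since $F_s$ has nonnegative integer values, we have $\bar F\le2/\Delta$ and $A\bar F\le2\le K/4$. The floor in~\eqref{eq:F} vanishes unless $(AF_s)(v)\ge K/2$. Hence it is at most $\frac4K|(A(F_s-\bar F))(v)|$. Lemma~\ref{lem:tower} gives
\[
\|F_{s+1}\|_2^2\le\frac{64\Delta}{K^2}\|F_s\|_2^2=\frac{\|F_s\|_2^2}{\sqrt\Delta}\le\frac{|V^{s+1}|}{\Delta}.
\]
Since $|V^S|\le\sqrt\Delta$, it follows that $F_S=0$.

\paragraph{A potential}
We regard a function on any level as a function on $V_m$ by evaluating it at prefixes. This commutes with $A$, because the $\pi_\alpha$ are tree maps. By~\eqref{eq:F}, $AF_s\le\frac K2(F_{s+1}+1)$ for $s<S$. Thus $f=\sum_s2^{-s}F_s$ satisfies
\begin{equation}\label{eq:super}
Af\le K(f+1).
\end{equation}

\paragraph{Removing small values}
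Set $C_{S+1}=0$ and, for $s=S,\dots,0$,
\[
\begin{gathered}
Y_s=F_s+\lfloor C_{s+1}/2\rfloor,\\
C_s=\min(Y_s,2^s),\qquad O_s=(Y_s-2^s)_+ .
\end{gathered}
\]
Let $\varphi=C_0+\sum_s2^{-s}O_s$. We have
\[
2^{-s}(C_s+O_s)=2^{-s}F_s+2^{-s-1}C_{s+1}-\delta_s
\]
with $0\le\delta_s\le2^{-s-1}$. Summation gives $f-1\le\varphi\le f$, and with~\eqref{eq:super},
\begin{equation}\label{eq:phi}
A\varphi\le K(\varphi+2).
\end{equation}
If $O_s>0$ at some vertex, then $C_s=2^s$, $C_{s-1}=2^{s-1},\dots,C_0=1$ there. So every nonzero value of $\varphi$ is at least $1$. Moreover, $\varphi\ge F_0$, and $\varphi$ is nonincreasing in $t$. We define
\[
w_v=\int_0^\infty\varphi_v(t)\,dt\ \ge\ y_v .
\]

\paragraph{Counting edges}
Fix $v$. Call an edge to $u$ \emph{early} if $\varphi_u(t)>0=\varphi_v(t)$ for some $t$. Choose such a $t$ for every early edge. By monotonicity, the smallest of these values works for all of them. Hence~\eqref{eq:phi} allows at most $2K$ early edges.

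For the other edges, $\varphi_u(t)$ vanishes unless $\varphi_v(t)\ge1$. In that case, $(A\varphi)_v(t)\le3K\varphi_v(t)$. So their values $w_u$ sum to at most $3Kw_v$, and at most $6K$ of them exceed $w_v/2$. This also holds if $w_v=0$.

\paragraph{The circuit}
We store each of the integer-valued functions above as $\sum_i[c_i>t]$, with a decreasingly sorted list of numbers $c_i\ge0$. Functions are added by sorting the union of their lists. Their maximum is the entrywise maximum of the lists. Applying a nondecreasing integer map that fixes $0$ only selects entries. These three operations produce $F_s,Y_s,C_s$ and $O_s$.

By~\eqref{eq:F}, $F_s\le H_s:=(\Delta^{1/4}/4)^s$, and $2^s\le H_s$. So all lists on level $s$ have length $\mathcal O(H_s)$. This level needs
\[
\mathcal O(|V^s|H_s^2)=\mathcal O(2^m16^{-s})
\]
gates and depth $\mathcal O((s+1)^2)$. An integral is the sum of a list. Finally, the terms $2^{-s}\int O_s$ are accumulated from level $S$ to level $0$, with $\mathcal O(1)$ further gates per vertex of each level.
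\end{IEEEproof}

We now use $w$ to move records into \emph{cells}. A cell has a fixed sign, a computed record and computed nonnegative \emph{labels}. Each label points to a fixed input address.

\begin{theorem}\label{thm:move}
Let $m\ge0$ and $q,L\ge1$. There are a set $\Psi$ of at most $(2\Delta)^q$ tree maps, including the identity, and a circuit with $\mathcal O(2^{m+pq}(L+\Delta^q))$ gates and depth $\mathcal O(q(m+pq)^3)$ as follows.

The input consists of a bound $g_v\ge0$ and a record $R_v\in[0,g_v]^L$ for each word $v$ of length $m+pq$. The output consists of at most $(\Delta/2)^q$ cells for each word $u$ of length $m$. Their number and signs do not depend on $u$. A cell at $u$ has one label for each $(\psi,z)\in\Psi\times\{0,1\}^{pq}$, which points to $\psi(u)z$.

If at most $2^m/\Delta$ bounds are nonzero, then:
\begin{enumerate}
\item A cell has at most one nonzero label. If this label has the value $\gamma$ and points to $v$, the cell holds the entrywise minimum $\min(R_v,\gamma)$. Without such a label, it holds zero.
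\item For all $v$ and $t\ge0$, the signs of the cells with a label greater than $t$ pointing to $v$ sum to $[g_v>t]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We start with $q=1$ and regard the input addresses as the edges $e$ of $X_m$.

\paragraph{Choosing an endpoint}
Let $y_v$ be the largest $g_e$ at the vertex $v$, and compute $w$ by Theorem~\ref{thm:barrier}. An edge $e$ between $v$ and $u$ places the demand
\[
D_e=\min\big(g_e,(2w_u-w_v)_+\big)
\]
at $v$. Every vertex receives at most $c=8K$ nonzero demands. At an endpoint with the smaller value of $w$, the demand equals $g_e$.

\paragraph{Hash functions}
There are $p+2$ maps $h_i$ from the $\Delta$ edges at a vertex to $\{1,\dots,256c\}$ with the following property. For every set $U$ of at most $c$ edges, some $h_i$ gives at least half of the elements of $U$ a value that is unique within $U$.

Indeed, let $|U|=j\ge1$. If a random map fails for $U$, more than $j/4$ elements collide with an earlier one. This has probability at most $2^j256^{-j/4}=2^{-j}$. For $p+2$ independent maps, the union bound is $\sum_{j\ge1}\Delta^j(4\Delta)^{-j}<1$.

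\paragraph{Choosing a cell}
Every vertex performs $p+1$ rounds. Each round has a new cell for each $i$ and each hash value. Let $o_{e,i}$ be the largest demand of another edge with the hash value $h_i(e)$, or zero if there is none. The cell $(i,h_i(e))$ receives the label
\[
\min\big(D_e,\,2(D_e-o_{e,i})_+\big)
\]
pointing to $e$. Then $D_e$ is replaced by $\min(D_e,2\min_io_{e,i})$.

Only a strictly largest demand yields a nonzero label, so every cell has at most one. Each round turns at least half of the nonzero demands into zero. Thus none is left at the end. When $D_e$ decreases for the first time, we have $o_{e,i}<D_e/2$ for some $i$, and the corresponding label equals the initial demand.

Consequently, the labels $\gamma_1,\gamma_2,\dots$ that $e$ receives at its two endpoints have the maximum $g_e$. We give the cells constructed so far the sign $+1$. For each of them, we add a twin with sign $-1$, in which $\gamma_j$ is replaced by $\min(\gamma_j,\max_{l<j}\gamma_l)$. The empty maximum is zero. Then the sum in~2) telescopes to $[g_e>t]$.

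The record of a cell is the maximum of $\min(R_e,\gamma)$ over its labels, which gives~1). The two vertices with the word $u$ have
\[
2^{16}(p+1)(p+2)\Delta^{3/4}\le\Delta/2
\]
cells together. Their labels point to the words $u\alpha$ and $\pi_\alpha^{-1}(u)\alpha$. All other labels are constantly zero. This layer needs $\mathcal O(2^{m+p}L)$ gates.

\paragraph{Iteration}
For $q>1$, we use $q$ such layers. After a layer, the cells with the same number form an array, and the largest label of a cell is its new bound. Each input occupies at most one cell of this array. So the array has at most $2^m/\Delta$ nonzero bounds, and the next layer can be applied to it. The total number of records is at least halved in each layer.

Signs are multiplied and tree maps are composed along the layers. A final cell is reached by at most $\Delta^q$ paths. We take the minimum of the labels on each path, and the maximum over paths with the same $(\psi,z)$. At most one path is nonzero, and its labels do not increase. Hence 1) and 2) follow by induction. The path labels cost $\mathcal O(2^m(\Delta/2)^q\Delta^qq)=\mathcal O(2^{m+pq}\Delta^q)$ gates.
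\end{IEEEproof}

\section{Fixing Blocks of Components}\label{sec:fix}

We index the components of $x$ by the words of length $\log n$. The \emph{block} $\beta$ consists of the indices with prefix $\beta$, and $N_\beta$ is its counting function. For a window $[a,b]$, let
\[
h=\frac{b-a}2,\qquad \dep(t)=\min(t-a,b-t)_+ .
\]
An \emph{atom} is the function $\pm2^i[\dep(t)<s]$ on one half of the window, and zero on the other half. The half and the weight $\pm 2^i$ are fixed. The \emph{value} $s\in[0,h]$ is computed. We use two facts.

First, the indicator of an interval $[c,c']$, restricted to the window, is a sum of four atoms of weight $\pm1$. On the lower half, their values are $\clip(c'-a,0,h)$ and $\clip(c-a,0,h)$. The upper half is symmetric.

Second, replacing every value $s$ in a sum $f$ of atoms by $\min(s,\gamma)$ yields the \emph{truncation}
\[
T_\gamma f=f\cdot[\dep<\gamma].
\]

A \emph{directory} for the window has fixed parameters $m\ge r\ge0$ and a fixed set $\mathcal M$ of tree maps that contains the identity. Its blocks are the words of length $m$, and its \emph{nodes} are the words of length $m-r$. Every node $u$ has a nonempty list of \emph{slots}. A slot $\sigma$ holds a sum $f_\sigma$ of atoms. It also holds a label $\ell_\sigma(\pi,z)\ge0$ for each $(\pi,z)\in\mathcal M\times\{0,1\}^r$, which points to the block $\pi(u)z$. The numbers of slots and atoms, the halves and the weights are the same at all nodes. We require:
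\begin{enumerate}
\item[(D1)] A slot has at most one nonzero label, and no value in the slot exceeds its largest label.
\item[(D2)] On the window, $N_\beta$ is the sum of all $f_\sigma$ whose nonzero label points to $\beta$.
\end{enumerate}
The \emph{size} $Z$ is the number of atoms and labels. The directory has \emph{order} $Q$ if $Z\le5n$, the total weight is at most $16n$, and $|\mathcal M|$, $n/2^{m-r}$ and all absolute weights are at most $Q$.

Every window has an \emph{initial directory}, which has every order $Q\ge1$ and costs $\mathcal O(n)$ gates. It uses $m=\log n$, $r=0$ and $\mathcal M=\{\mathrm{id}\}$. The only slot of node $i$ holds $[t<x_i]$ as four atoms and has the label $h$.

\begin{lemma}\label{lem:int}
Given a directory of size $Z\le5n$ and total weight at most $16n$, and an interval $J\subseteq[a,b]$, the integrals $\int_JN_\beta$ of all blocks can be computed with $\mathcal O(Z)$ gates and depth $\mathcal O(\log n)$.
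\end{lemma}
\begin{IEEEproof}
An atom is supported on an interval, so its integral over $J$ costs $\mathcal O(1)$ gates. Let $I_\sigma=\int_Jf_\sigma$. By (D1), $|I_\sigma|$ is at most $16n$ times the largest label of $\sigma$. For each label $\ell$ of $\sigma$, we send $\clip(I_\sigma,-16n\ell,16n\ell)$ to the block it points to. This number is $I_\sigma$ if $\ell>0$ and zero otherwise. By (D2), each block only has to add the numbers it receives.
\end{IEEEproof}

The next theorem is the recursive step.

\begin{theorem}\label{thm:step}
Let $Q\ge\Delta$ be a power of two and let $Q'=Q^{6p+6}<n$. Suppose that we are given a directory of order $Q$ and size $Z$, and a subwindow $[a',b']$ with at most $5n/Q'^2$ components in its interior. Then a directory for $[a',b']$ of order $Q'$ and size at most $21n/Q$ can be computed with $\mathcal O(Z+n/Q)$ gates and depth $\mathcal O(\log Q\log^3n)$.
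\end{theorem}
\begin{IEEEproof}
In this proof, $h$, $\dep$ and $T$ refer to the new window. The new blocks have $B=Q^{4p+6}$ components, so their words have length $m'=\log(n/B)\le m-r$. For each new block $\beta$, we choose a radius $\rho_\beta$ and represent the two terms of
\begin{equation}\label{eq:split}
N_\beta=N_\beta\cdot[\dep\ge\rho_\beta]+T_{\rho_\beta}N_\beta
\end{equation}
separately.

\paragraph{The radii}
By Lemma~\ref{lem:int} and summation, we can integrate the functions $N_\beta$ of the new blocks. The integral over the lower half of the window minus the integral over the upper half equals $\sum_{i\in\beta}\dep(x_i)$. We set
\[
\rho_\beta=\min\Big(h,\;2\sum_{i\in\beta}\dep(x_i)\Big).
\]
At most $5n/Q'^2$ radii are nonzero.

\paragraph{The constant term}
Suppose that $\rho_\beta<h$. Then $\dep(x_i)\le\rho_\beta/2<h/2$ for all $i\in\beta$. So $N_\beta$ equals one integer $c\in\{0,\dots,B\}$ on both $\{\dep\ge\rho_\beta\}$ and $\{\dep\ge h/2\}$. Its integral over the second set is $I=ch$.

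For every block, we compute this integral $I$ and then, for $j=\log B,\dots,0$,
\[
s_j=\clip\big(I-(2^j-1)h,\,0,\,h\big),\qquad I\leftarrow I-2^js_j .
\]
If $\rho_\beta<h$, then $s_j$ is $h$ times the $j$-th bit of $c$. Therefore
\begin{equation}\label{eq:home}
\sum_j2^j\big([\dep<s_j]-[\dep<\min(s_j,\rho_\beta)]\big)
\end{equation}
is the first term of~\eqref{eq:split}. If $\rho_\beta=h$, both this term and~\eqref{eq:home} vanish, whatever the $s_j$ are. We store~\eqref{eq:home} in a \emph{home slot} with $4(\log B+1)$ atoms and with the label $h$ pointing to $\beta$.

\paragraph{The records}
We rewrite each old atom as four atoms of the new window. The depth of a point does not increase when the window shrinks. By (D1), we thus have $T_\ell f_\sigma=f_\sigma$ on the new window for the largest label $\ell$ of $\sigma$.

For a word $v$ of length $m'$, let $\Sigma_v$ be the set of slots at the old nodes with prefix $v$. For $\sigma\in\Sigma_v$, all labels $\ell_\sigma(\pi,z)$ point into the new block $\pi(v)$. We set
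\[
\ell'_{\sigma,\pi}=\min\big(\rho_{\pi(v)},\max_z\ell_\sigma(\pi,z)\big),\quad
f_{v,\pi}=\sum_{\sigma\in\Sigma_v}T_{\ell'_{\sigma,\pi}}f_\sigma .
\]
The functions $f_{v,\pi}$ are not computed at this point. By (D1) and (D2),
\begin{equation}\label{eq:outer}
T_{\rho_\beta}N_\beta=\sum_{(v,\pi):\,\pi(v)=\beta}f_{v,\pi}.
\end{equation}
Let $g_v=\max_{\pi\in\mathcal M}\rho_{\pi(v)}$. The record $R_v$ consists of the numbers $\ell'_{\sigma,\pi}$ and of all rewritten values of the slots in $\Sigma_v$, truncated at $g_v$. All records have the same format, and they have at most $4Z$ entries in total.

\paragraph{Moving and splitting}
We apply Theorem~\ref{thm:move} with $q=2\log Q$. Then $\Delta^q=Q^{2p}$, and there are $n/Q'$ output addresses. These are the new nodes. The number of nonzero $g_v$ is at most $5nQ/Q'^2\le n/(Q'\Delta)$, as required. There are at most $2^{m'}/Q^2$ cells.

For every cell and every $\pi\in\mathcal M$, we create one slot. It contains the atoms stored in the cell, where those of $\sigma$ are truncated at the stored copy of $\ell'_{\sigma,\pi}$. The weights are multiplied by the sign $\varepsilon$ of the cell. A label of the cell that points to $v$ becomes a label of the slot that points to $\pi(v)$.

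If the cell has a nonzero label $\gamma$ pointing to $v$, the slot holds $\varepsilon T_\gamma f_{v,\pi}$, and its values are at most $\gamma$. Otherwise, its values are zero. This gives (D1). By statement~2) of Theorem~\ref{thm:move}, the slots belonging to $(v,\pi)$ sum to $T_{g_v}f_{v,\pi}=f_{v,\pi}$. Together with~\eqref{eq:split}--\eqref{eq:outer}, this gives (D2).

At a new node $u$, the word $\pi(\psi(u)z)$ has the prefix $\pi(\psi(u))$. So the labels have the required form for $r'=pq$ and $\mathcal M'=\{\pi\circ\psi:\pi\in\mathcal M,\psi\in\Psi\}$, where unused labels are zero. Each home slot is placed at the node that is a prefix of its block.

\paragraph{Counting}
We have $|\mathcal M'|\le Q(2\Delta)^q=Q^{2p+3}$ and $n/2^{m'-r'}=Q'$. All absolute weights are at most $B$.

There are at most $2n/B$ slots, each with at most $Q^{4p+3}$ labels. This makes at most $2n/Q^3$ labels. The home slots have at most $n/Q^3$ atoms and total weight at most $8n$.

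For the other slots, rewriting multiplies the number of atoms and the total weight by $4$. Moving multiplies them by at most $Q^{-2}$, and splitting by at most $Q$. Hence the new size is at most $4Z/Q+3n/Q^3\le21n/Q$. The new total weight is at most $64n/Q+8n\le16n$.

Theorem~\ref{thm:move} uses $\mathcal O(Z+Q^{2p}n/B)$ gates and dominates the depth. All other steps use $\mathcal O(Z+n/Q)$ gates.
\end{IEEEproof}

\section{Selection and Projection Algorithms}\label{sec:alg}

Algorithm~\ref{alg:main} is the common part of our circuits. It maintains a window that contains a target value. The loop depends only on $n$, so it unrolls to a fixed circuit.

\begin{algorithm}[ht]
\caption{Shrinking the window}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x\in\mathbb R^n$ and a window containing the target
\STATE build the initial directory
\STATE $Q=\Delta$, $\kappa=6p+6$
\WHILE{$Q^{7\kappa}\le n$}
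\STATE compute the points $t_j$ of Lemma~\ref{lem:quant} for $G=Q^{2\kappa}$
\STATE choose a subwindow containing the target, with at most $5n/G$ components in its interior\label{line:choose}
\STATE update the directory by Theorem~\ref{thm:step}
\STATE $Q=Q^\kappa$
\ENDWHILE
\RETURN the window and the directory
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
Suppose that line~\ref{line:choose} needs $\mathcal O(Z\log Q+G)$ gates and depth $\mathcal O(\log^2n)$, where $Z$ is the current size. Then Algorithm~\ref{alg:main} needs $\mathcal O(n)$ gates and depth $\mathcal O(\log^4n)$. The final directory has size $\mathcal O(n^{1-\delta})$ with $\delta=1/(7\kappa^2)$.
\end{lemma}
\begin{IEEEproof}
By (D1) and (D2), $N$ is the sum of all atoms on the window. An atom is a difference of two steps, so Lemma~\ref{lem:quant} applies. The loop condition gives $G^3\le n/Q$. Thus one iteration needs $\mathcal O(Z\log^2Q+n/Q)$ gates.

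Let $Q_j=\Delta^{\kappa^j}$. The iteration with $Q=Q_0$ needs $\mathcal O(n)$ gates. For $j\ge1$, we have $Z\le21n/Q_{j-1}$, and iteration $j$ needs $\mathcal O(n\log^2Q_{j-1}/Q_{j-1})$ gates. These terms sum to $\mathcal O(n)$. The depth bound follows from $\sum_j\log Q_j=\mathcal O(\log n)$.

In the last iteration, $Q^{7\kappa^2}>n$, which gives the final size. If there is no iteration, $n$ is bounded by a constant.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}\label{thm:select}
For all $d\ge2$ and $k\in\{1,\dots,d\}$, there is a circuit with $\mathcal O(d)$ gates and depth $\mathcal O(\log^4d)$ that computes $x_{(k)}$ for every $x\in\mathbb R^d$. The implied constants are absolute, and all multiplications are by powers of two.
\end{theorem}
\begin{IEEEproof}
We pad $x$ with copies of $\min_ix_i$ until its length $n<2d$ is a power of two. We run Algorithm~\ref{alg:main} with the target $x_{(k)}$ and the window $[\min_ix_i,\max_ix_i]$.

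In line~\ref{line:choose}, let $E=n/G$ and $j=\lceil k/E\rceil$, and choose $[t_{j+1},t_{j-2}]$. This needs no gates. By~\eqref{eq:quant}, $N\ge k$ holds to the left of this subwindow and $N<k$ to its right, so it contains $x_{(k)}$. In its interior, $(j-3)E\le N<(j+2)E$. Hence the interior contains fewer than $5E$ components.

For the final window $[a,b]$, the set $\{t\in[a,b]:N(t)\ge k\}$ has measure $x_{(k)}-a$. Lemma~\ref{lem:exact} computes it with $\mathcal O(n^{1-\delta}\log^3n)=\mathcal O(n)$ gates. The only factors in the construction that are not powers of two are the numbers $2^j-1$ in Theorem~\ref{thm:step}, and $(2^j-1)h=2^jh-h$.
\end{IEEEproof}

The sum of the $k$ largest components equals $kx_{(k)}+\sum_i(x_i-x_{(k)})_+$, so it also has a circuit of linear size. Next, we turn to projections.

\begin{theorem}\label{thm:hyper}
For all $d\ge2$ and $k\in\{1,\dots,d\}$, there is a circuit with $\mathcal O(d)$ gates and depth $\mathcal O(\log^4d)$ that computes $\Pi_{\mathcal H_{d,k}}(x)$ for every $x\in\mathbb R^d$. It also computes the unique root $\tau\in[x_{(k)}-1,x_{(k)}]$ of
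\[
\Phi(t)=\sum_{i=1}^d\clip(x_i-t,0,1)-k .
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:select}, we can compute the window $[x_{(k)}-1,x_{(k)}]$. The function $\Phi$ is nonnegative at its left end and negative at its right end. On the window, the term of $x_{(k)}$ has slope $-1$. So all slopes of $\Phi$ lie in $\{-1,\dots,-d\}$ there, and $\tau$ is unique. By the Karush--Kuhn--Tucker conditions, the projection has the components $\clip(x_i-\tau,0,1)$.

\paragraph{Evaluating $\Phi$}
We pad $x$ with copies of $\min_ix_i-1$ until its length is a power of two. This does not change $\Phi$ on the window. We run Algorithm~\ref{alg:main} on the vector $(x,x-\mathbf1)$ with the target $\tau$. Let $N_0$ and $N_1$ be the counting functions of its two halves, each of which is a union of blocks. Then
\[
\Phi(t)=\Phi(a)-\int_a^t(N_0-N_1).
\]
We compute $\Phi(a)$ directly at the start and update it whenever the window changes. By Lemma~\ref{lem:int}, each evaluation then costs $\mathcal O(Z)$ gates.

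\paragraph{Binary search without branches}
Let $c_1\le\dots\le c_{2l-1}$ lie in the window, where $l$ is a power of two. For $t=c_l$, we set
\[
a'=\max\big(a,t-(-\Phi(t))_+\big),\quad b'=\min\big(b,t+\Phi(t)_+\big).
\]
Since the slopes are at most $-1$, we have $\tau\in[a',b']$. Moreover, $a'=t$ or $b'=t$. Hence the numbers
\[
\clip(c_i,a',b')+\clip(c_{l+i},a',b')-t,\qquad 1\le i<l,
\]
form the upper or the lower half of the list, respectively, clipped to $[a',b']$. We repeat with this list. After $\mathcal O(\log 2l)$ evaluations and $\mathcal O(l)$ further gates, no $c_i$ lies in the interior of the window. Lists of other lengths are padded with $b$.

In line~\ref{line:choose}, we apply this search to the points $t_j$. The result lies in some $[t_{j+1},t_j]$. By~\eqref{eq:quant}, it has fewer than $3n/G$ components in its interior. So Lemma~\ref{lem:loop} applies.

\paragraph{The last step}
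We sort the endpoints of the supports of the atoms in the final directory and search among them. This costs $\mathcal O(n^{1-\delta}\log^2n)$ gates. On the resulting window $[a,b]$, the function $\Phi$ is affine with some slope $-s^*\in\{-1,\dots,-d\}$. Then
\begin{multline*}
\tau=\max_{s=1,\dots,d}\Big(\min\big(b,a+\Phi(a)/s\big)\\
-\big|\Phi(a)-\Phi(b)-s(b-a)\big|\Big).
\end{multline*}
Indeed, the term for $s=s^*$ equals $\tau$, and every other term is at most $b-(b-a)=a$. This formula needs $\mathcal O(d)$ gates.
\end{IEEEproof}

Lemma~\ref{lem:cut} cannot be implemented directly, because the set $V$ depends discontinuously on $x$. The next proof replaces the cut search by min-sum messages.

\begin{theorem}\label{thm:parity}
For all $d\ge2$, the projections onto $\mathcal P_{d,\text{even}}$ and $\mathcal P_{d,\text{odd}}$ are computed on all of $\mathbb R^d$ by circuits with $\mathcal O(d)$ gates and depth $\mathcal O(\log^4d)$.
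\end{theorem}
\begin{IEEEproof}
The reflection $R_{\{1\}}$ exchanges the two polytopes, so we only treat the even one. The min-sum operation
\[
a\boxplus b=\max\big(\min(a,b),-\max(a,b)\big)
\]
multiplies the signs and takes the smaller absolute value. Let $\xi_i=\frac12-x_i$. Let $\eta$ be the $\boxplus$-product of all $\xi_j$, and let $\eta_i$ be the product over $j\ne i$. One pass up and down a binary tree computes these numbers with $\mathcal O(d)$ gates.

For the analysis, let $\vartheta_i=-1$ for $i\in V$ and $\vartheta_i=1$ otherwise. Set $\xi_i'=\vartheta_i\xi_i$. Then $u=R_V(x)$ has the components $u_i=\frac12-\xi'_i$. By the definition of $V$, at most one $\xi_i'$ is negative, and such an entry has the smallest absolute value. Thus $\boxplus$ equals the minimum on every nonempty sublist of $\xi'$. Since $\prod_i\vartheta_i=-1$, we obtain
\begin{equation}\label{eq:minsum}
\eta=-\min_j\xi'_j,\qquad \xi_i-\eta_i=\vartheta_i\Big(\xi_i'+\min_{j\ne i}\xi_j'\Big).
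\end{equation}

A tournament of $d-1$ comparators moves the smallest $|\xi_i|$ to a fixed position. Replacing it by $-\eta$ gives a permutation of $\xi'$, and hence a permutation of $u$. Theorem~\ref{thm:hyper} with $k=1$ yields the number $\tau$ with $\sum_i(u_i-\tau)_+=1$. Let $\lambda=(-\tau)_+$.

We have $\lambda=0$ if and only if $\sum_i(u_i)_+\ge1$, which is equivalent to $\sum_i\clip(u_i,0,1)\ge1$. In both cases of Lemma~\ref{lem:cut}, the projection $z$ is therefore given by $z_i=\clip(x_i+\vartheta_i\lambda,0,1)$.

If $\lambda>0$, then $u_i+u_j+2\lambda\le1$ for $i\ne j$, that is, $\xi'_i+\xi'_j\ge2\lambda$. By~\eqref{eq:minsum}, $\clip(\xi_i-\eta_i,-\lambda,\lambda)=\vartheta_i\lambda$. This also holds for $\lambda=0$. Hence
\[
z_i=\clip\big(x_i+\clip(\xi_i-\eta_i,-\lambda,\lambda),\,0,\,1\big),
\]
which needs $\mathcal O(1)$ gates per component.
\end{IEEEproof}

\section{Comparison with Sorting}\label{sec:compare}

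An order statistic depends on all $d$ inputs, so it needs at least $d-1$ gates. The same holds for the projections whenever the polytope is not a single point. Hence our sizes are optimal up to a constant factor. Sorting is strictly more expensive, by the usual counting argument.

\begin{theorem}
A circuit that sorts every $x\in\mathbb R^d$ has at least $\log(d!)$ minimum and maximum gates.
\end{theorem}
\begin{IEEEproof}
Suppose that there are $s$ such gates. Fixing which argument each of them returns covers $\mathbb R^d$ by at most $2^s$ polyhedra, and the circuit is affine on each. Sorting is a different linear map on each of $d!$ open cones. Every cone meets one of the polyhedra in a set with nonempty interior. Hence $2^s\ge d!$.
\end{IEEEproof}

Table~\ref{tab:compare} lists the bounds for the exact median and the projections. The smaller size comes with a larger depth. Since $\Delta=2^{128}$, the constants are enormous, and we report no numerical experiments. We also do not bound the time needed to find the wiring of Lemma~\ref{lem:tower}.

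\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Exact circuits}\label{tab:compare}
\centering
\begin{tabular}{l|c|c}
\hline
method & gates & depth\\
\hline\hline
Batcher's network~\cite{Batcher,Wasson} & $\mathcal O(d\log^2d)$ & $\mathcal O(\log^2d)$\\
\hline
AKS network~\cite{AKS} & $\mathcal O(d\log d)$ & $\mathcal O(\log d)$\\
\hline
this paper & $\mathcal O(d)$ & $\mathcal O(\log^4d)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We showed that fixing components and recursing is possible without branches and at linear total cost. In exact real arithmetic, this gives circuits of optimal order of size for all order statistics and for the projections onto hypersimplices and parity polytopes. An exact ADMM check node therefore needs the same order of gates as a min-sum check node. It remains open whether these circuits can have linear size together with logarithmic depth, and whether the constants can be made small enough for hardware.

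\end{document}
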